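# The Optimal Round Complexity of Decentralized Stochastic Optimization with Communication Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training with compressed messages is slowed down both by the network, through its spectral gap $\rho$, and by the compressor, through its contraction parameter $\alpha$. For smooth non-convex problems with arbitrarily heterogeneous data, MoTEF attains the asymptotic rate of distributed SGD, but its deterministic term scales as $1/(\alpha\rho^3)$. The best later bound we know of has $1/(\alpha\rho^2)$. In this paper, we introduce A-MoTEF, which after a logarithmic warm-up finds an $\varepsilon$-stationary point in

$$
\mathcal O\left(\frac{LF^0\sigma^2}{n\varepsilon^4}+\frac{LF^0}{\alpha\sqrt\rho\,\varepsilon^2}\log\Big(e+\frac{\alpha\rho\sigma^2}{\varepsilon^2}\Big)\right)
$$

rounds. We prove a lower bound for zero-respecting algorithms that matches this expression up to an absolute constant. In particular, the logarithm is necessary even without compression. A single-loop version with batch size one has the same per-iteration cost as MoTEF and attains the optimal deterministic term $1/(\alpha\sqrt\rho\,\varepsilon^2)$.

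## 1 Introduction

In decentralized learning, $n$ clients train a common model while talking only to their neighbors in a graph. Since models are large, the messages are usually compressed, often by a biased operator such as Top-K. An algorithm must then cope with gradient noise, differences between the local objectives, slow mixing, and compression error at the same time.

Islamov, Gao and Stich (2025) showed that none of these prevents a linear speed-up in $n$. Their method MoTEF needs

$$
\mathcal O\left(\frac{\sigma^2}{n\varepsilon^4}+\frac{\sigma}{\alpha\rho^{5/2}\varepsilon^3}+\frac1{\alpha\rho^3\varepsilon^2}\right)LF^0 \tag{1}
$$

rounds. The first term is optimal, but the others are large on sparse graphs: on a ring, $\rho^{-3}$ is of order $n^6$. The authors asked whether the dependence on $\rho$ can be improved, or whether $1/\sqrt\rho$ is out of reach in this setting. We answer this question and determine the worst-case complexity. Our contributions are the following.

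- We give a compressed gossip step that sends one message per client and contracts at rate $1-\alpha\sqrt\rho/64$ for every contractive compressor (Lemma 1).
- We build A-MoTEF on this step and prove the bound in the abstract (Theorem 1). Its single-loop version improves both lower-order terms of (1) (Theorem 2).
- We prove a matching lower bound (Theorem 3). For $\alpha=1$, it shows that the logarithmic gap between the known upper and lower bounds cannot be closed by better algorithms alone.

### 1.1 Related works

**Error Feedback in decentralized optimization.** Choco-SGD (Koloskova et al., 2019) performs gossip on public copies of the local models, which are updated by compressed differences. BEER (Zhao et al., 2022) adds gradient tracking. MoTEF adds momentum, building on Takezawa et al. (2022) and Fatkhullin et al. (2023). The strongest subsequent result we know of in the same setting is CED-EF (Alghunaim and Yuan, 2026), a compressed form of exact diffusion; see Table 1.

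**Accelerated gossip.** With exact messages, second-order recursions mix in $\mathcal O(1/\sqrt\rho)$ rounds (Liu and Morse, 2011). Huang et al. (2024) combine such a recursion with momentum tracking and obtain transient time $n^{5/3}/\rho$. Our Theorem 2 extends this guarantee to compressed messages. Toghani and Uribe (2021) add momentum to compressed gossip, with acceleration for nearly lossless compressors. Closest to our Lemma 1 is Ascent-gossip (Yang et al., 2026b), developed for online convex optimization. It compresses repeatedly inside every Chebyshev step and needs $\mathcal O(\alpha^{-1}\rho^{-1/2}\log(1/\rho))$ rounds to reduce the error by a constant factor. Lemma 1 removes both the inner loop and the logarithm.

**Lower bounds and near-optimal methods.** Without compression, Lu and De Sa (2021) and Yuan et al. (2022) prove the lower bound $\Omega\big(\frac{\sigma^2}{n\varepsilon^4}+\frac1{\sqrt\rho\,\varepsilon^2}\big)LF^0$. They attain it up to logarithmic factors by gradient accumulation and multi-step gossip. With a central server, Huang et al. (2022) show that the factor $1/\alpha$ is optimal up to logarithms. Yang et al. (2026a) obtain regret lower bounds involving both $\alpha$ and $\rho$ from a compressor that drops messages at random. Tyurin and Richtárik (2024) give bounds without compression in terms of graph distances. In the heterogeneous case they assume only that the average objective is smooth, and the complexity is governed by the diameter. Their homogeneous lower bound studies how stochastic progress spreads through a graph, as ours does, but loses a factor $\log n$. This loss is as large as the effect we identify.

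**Table 1.** Guarantees for non-convex problems with contractive compressors and no heterogeneity bound. Every method has leading term $\sigma^2/(n\varepsilon^4)$. The transient time is the number of rounds after which that term dominates, with $L$, $\sigma$ and the initialization treated as constants.

| Method | Second noise term | Optimization term | Transient time | Single loop? |
|---|---|---|---|---|
| MoTEF | $\frac{\sigma}{\alpha\rho^{5/2}\varepsilon^3}$ | $\frac1{\alpha\rho^3\varepsilon^2}$ | $\frac{n^3}{\alpha^4\rho^{10}}$ | yes |
| CED-EF (main terms) | $\frac{\sigma}{\alpha\rho\varepsilon^3}$ | $\frac1{\alpha\rho^2\varepsilon^2}$ | $\frac{n^3}{\alpha^4\rho^4}$ | yes |
| Theorem 2 | $\frac{\sigma^{1/2}}{\alpha^{3/4}\rho^{3/8}\varepsilon^{5/2}}$ | $\frac1{\alpha\sqrt\rho\,\varepsilon^2}$ | $\frac{n^{5/3}}{\alpha^2\rho}$ | yes |
| Theorem 1 (tight by Theorem 3) | none | $\frac{\log(e+\alpha\rho\sigma^2/\varepsilon^2)}{\alpha\sqrt\rho\,\varepsilon^2}$ | $\frac{n\log^2(e+n\sqrt\rho)}{\alpha^2\rho}$ | no |

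## 2 Problem setup

We minimize $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\mathbb R^d$, where client $i$ holds $f_i$ and $f^\star=\inf f>-\infty$. Clients communicate along the edges of an undirected graph. We work under the assumptions used for MoTEF.

**Assumption 1.** The mixing matrix $W$ is symmetric and doubly stochastic, and for $i\ne j$ we have $w_{ij}>0$ exactly when $i$ and $j$ are neighbors. Its spectral gap $\rho=1-|\lambda_2(W)|$ is positive, where $\lambda_2(W)$ is the eigenvalue of second largest modulus.

**Definition 1.** A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is a contractive compressor with parameter $\alpha\in(0,1]$ if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** Client $i$ can query an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$. Given the past, the answers to different clients are independent.

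In one **round**, each client makes at most one query and then sends at most two compressed vectors to its neighbors. One iteration of MoTEF is one round. All our bounds count rounds, so they control both samples per client and communication. The inequality of Definition 1 is understood conditionally on everything generated before the exchange. Compressor calls within one exchange may be dependent, for example through a shared seed.

All clients start from $x^0$. We write

$$
F^0=f(x^0)-f^\star,\qquad \zeta_0^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x^0)\|^2 .
$$

The number $\zeta_0$ concerns a single point and does not restrict the heterogeneity. We assume $\varepsilon^2\le2LF^0$, since otherwise $\|\nabla f(x^0)\|\le\varepsilon$. Outputs $x_1,\dots,x_n$ with mean $\bar x$ form an **$\varepsilon$-solution** if

$$
\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon^2\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\mathbb E\|\nabla f(x_i)\|^2\le\varepsilon^2 .
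$$

## 3 The Algorithms and Theoretical analysis

A-MoTEF (Algorithm 3) keeps the momentum tracking of MoTEF and changes how clients communicate. Matrices have one column per client, and $\mathcal C$ acts column-wise. Throughout,

$$
\mathcal L=\tfrac12(I-W),\qquad\gamma=\frac\alpha{32},\qquad\theta=\frac{\alpha\sqrt\rho}{64}.
$$

The first ingredient is Choco-type gossip with a private velocity $U$. Its state $\mathsf Y=(Y,U,H)$ consists of the values, the velocities and the public copies.

> **Algorithm 1.** $\mathrm{Gossip}(\mathsf Y,Z,R)$
>
> 1. $Y\leftarrow Y+Z$.
> 2. Repeat $R$ times:
>    - $(Y,U)\leftarrow\big(Y+\gamma U-\gamma H\mathcal L,\ (1-\theta)U-\gamma H\mathcal L\big)$;
>    - send $\mathcal C(Y-H)$ and add it to $H$.
> 3. Return $(Y,U,H)$.

The term $H\mathcal L$ enters both updates, a form of Hessian-driven damping (Alvarez et al., 2002). As a result, the modes that move fastest, and so create the most compression error, are also damped the most.

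The second ingredient averages the momenta over small clusters. It is needed only to obtain the exact argument of the logarithm in Theorem 1. Given an integer $r\ge0$, fix a maximal set of roots at pairwise graph distance greater than $2r$. Assign each client to its nearest root, breaking ties by index, and give each cluster a shortest-path tree. This is done once and depends only on the graph.

We aggregate along the trees, in the spirit of Vogels et al. (2021), using the repeated compression of Huang et al. (2022). Let $\mathcal C^\star(x)$ be the result of $\lceil3/\alpha\rceil$ updates $y\leftarrow y+\mathcal C(x-y)$ from $y=0$. Each update takes one round.

> **Algorithm 2.** $\mathrm{Pool}(M,R)$. The public vectors $a_i,b_i$ start at $0$ and persist between calls.
>
> 1. If $r=0$, return $M=[m_1,\dots,m_n]$.
> 2. Repeat $14r+\lceil\theta R\rceil$ times, at all clients simultaneously:
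>    - $\hat a_i=m_i+\sum_{j\text{ child of }i}a_j-a_i$;
>    - $\hat b_i=b_{\mathrm{parent}(i)}-b_i$, or $\hat b_i=a_i/|\mathcal K|-b_i$ if $i$ is the root of cluster $\mathcal K$;
>    - $a_i\leftarrow a_i+\mathcal C^\star(\hat a_i)$ and $b_i\leftarrow b_i+\mathcal C^\star(\hat b_i)$.
> 3. Return $[b_1,\dots,b_n]$.

> **Algorithm 3.** A-MoTEF. Input: $x^0,\eta,\lambda,R,R_0,r,T$.
>
> 1. $\mathsf X^0=(x^0\mathbf 1^\top,0,x^0\mathbf 1^\top)$ and $M^0=\widetilde\nabla_{\lceil R/\lambda\rceil}F(X^0)$.
> 2. $B^0=\mathrm{Pool}(M^0,R+R_0)$ and $\mathsf V^0=\mathrm{Gossip}((0,0,0),B^0,R+R_0)$.
> 3. For $t=0,\dots,T-1$:
>    - $\mathsf X^{t+1}=\mathrm{Gossip}(\mathsf X^t,-\eta V^t,R)$;
>    - $M^{t+1}=(1-\lambda)M^t+\lambda\widetilde\nabla_RF(X^{t+1})$;
>    - $B^{t+1}=\mathrm{Pool}(M^{t+1},R)$;
>    - $\mathsf V^{t+1}=\mathrm{Gossip}(\mathsf V^t,B^{t+1}-B^t,R)$.
> 4. Output the columns of $X^t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

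### 3.1 Notation

The first components of the states $\mathsf X^t$ and $\mathsf V^t$ are $X^t$ and $V^t$. We set $\nabla F(X)=[\nabla f_1(x_1),\dots,\nabla f_n(x_n)]$, and $\widetilde\nabla_RF(X)$ is its estimate from the average of $R$ queries per client. For $Z\in\mathbb R^{d\times n}$ we write $\bar z=\frac1nZ\mathbf 1$ and $\|Z\|_n^2=\frac1n\|Z\|_{\rm F}^2$. Logarithms are natural.

### 3.2 Convergence of A-MoTEF

Let $\chi_2,\dots,\chi_n$ be orthonormal eigenvectors of $\mathcal L$ orthogonal to $\mathbf 1$, with eigenvalues $s_k\in[\rho/2,1]$. Put

$$
y_k=Y\chi_k,\qquad w_k=\frac{U\chi_k}{\sqrt{s_k}},\qquad\beta_k=\frac{\theta}{\gamma\sqrt{s_k}}-\sqrt{s_k}.
$$

We measure the state of Algorithm 1 by the Lyapunov function

$$
\Psi(Y,U,H)=\frac1n\sum_{k=2}^n\Big(\|y_k\|^2+\beta_k\langle y_k,w_k\rangle+\|w_k\|^2\Big)+\|H-Y\|_n^2 .
$$

**Lemma 1 (Descent of the Lyapunov function).** *Let Assumption 1 hold. Then $\Psi$ is a positive semidefinite quadratic form with*

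$$
\|Y-\bar y\mathbf 1^\top\|_n^2\le\tfrac43\Psi(Y,U,H),\qquad\Psi(Z,0,0)\le2\|Z\|_n^2 . \tag{2}
$$

*If $U\mathbf 1=0$, one pass through step 2 of Algorithm 1 preserves this condition and the mean $\bar y$, and the new state satisfies $\mathbb E\Psi(\mathsf Y^+)\le(1-\theta)\Psi(\mathsf Y)$.*

The constants in (2) do not depend on $\rho$. This lets us add new vectors to a running gossip process without paying a logarithm.

Both theorems below use $\varepsilon_0=\varepsilon/100$, $S=\sigma^2/\varepsilon_0^2$ and

$$
\eta=\frac{\lambda}{1000L},\qquad T=\Big\lceil\frac{LF^0}{\lambda\varepsilon_0^2}\Big\rceil,\qquad R_0=\Big\lceil\frac1\theta\log\Big(1+\frac{\zeta_0^2}{\varepsilon_0^2}\Big)\Big\rceil . \tag{3}
$$

We denote the cost of the warm-up by $N_0=\frac1{\alpha\sqrt\rho}\log(1+\zeta_0^2/\varepsilon^2)$.

**Theorem 1 (Convergence of A-MoTEF).** *Let Assumptions 1–3 hold. Choose (3) with*

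$$
\lambda=\tfrac12,\qquad r=\lceil\rho^{-1/2}\rceil,\qquad R=\big\lceil S/n+\theta^{-1}\log(e+\alpha\rho S)\big\rceil .
$$

*Then Algorithm 3 returns an $\varepsilon$-solution after*

$$
N=\mathcal O\left(\frac{LF^0\sigma^2}{n\varepsilon^4}+\frac{LF^0}{\alpha\sqrt\rho\,\varepsilon^2}\log\Big(e+\frac{\alpha\rho\sigma^2}{\varepsilon^2}\Big)+N_0\right) \tag{4}
$$

*rounds, where $\mathcal O$ hides only an absolute constant.*

Theorem 1 accumulates gradients between model updates, and every sample is counted in $N$. If batches are undesirable, we take $R=1$ and $r=0$. Then Pool is the identity, and the two messages of an iteration can be sent together. Each iteration is one round, as in MoTEF.

**Theorem 2 (Convergence of single-loop A-MoTEF).** *Let Assumptions 1–3 hold and let $p=1-e^{-\theta}$. Choose (3) with $R=1$, $r=0$ and $\lambda=\min\{p,\ n/S,\ (p^3/S)^{1/4}\}$. Then Algorithm 3 returns an $\varepsilon$-solution after*

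$$
N=\mathcal O\left(\Big(\frac{\sigma^2}{n\varepsilon^4}+\frac{\sigma^{1/2}}{\alpha^{3/4}\rho^{3/8}\varepsilon^{5/2}}+\frac1{\alpha\sqrt\rho\,\varepsilon^2}\Big)LF^0+N_0\right) \tag{5}
$$

*rounds, including those spent on the initial batch.*

**Remark 1.** The term $N_0$ is absorbed by the others unless $\zeta_0/\varepsilon$ is exponentially large in $LF^0/\varepsilon^2$. No such term appears in (1), because its proof takes the initial disagreement of the gradient trackers to be zero. When the vectors $\nabla f_i(x^0)$ differ, (1) must be read with the initial Lyapunov value $\Phi^0$ of that paper in place of $F^0$, and $\Phi^0$ grows linearly with their variance. The bound for CED-EF is also polynomial in this variance. Theorem 3 shows that some dependence on $\zeta_0$ is necessary.

**Discussion of the convergence rate.** For $\sigma=0$, both theorems give $\mathcal O(LF^0/(\alpha\sqrt\rho\,\varepsilon^2)+N_0)$. On a ring, the network factor is $n$, compared with $n^6$ for MoTEF and $n^4$ for CED-EF. The middle term of (5) is the geometric mean of its third term and $\sigma/(\alpha^{1/2}\rho^{1/4}\varepsilon^3)$. Hence, apart from initialization terms, (5) is never worse than either earlier bound.

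The logarithm in (4) satisfies

$$
\log\Big(e+\frac{\alpha\rho\sigma^2}{\varepsilon^2}\Big)\le\log(e+n\sqrt\rho)+\frac{\alpha\sqrt\rho\,\sigma^2}{n\varepsilon^2},
$$

so it may be replaced by $\log(e+n\sqrt\rho)$. It therefore disappears on rings and paths. To show that it is needed in general, we use graphs whose neighborhoods grow exponentially.

### 3.3 Lower bound

An algorithm started at $x^0=0$ is **zero-respecting** if every query point, compressor input and output of a client is supported on coordinates that were non-zero in a gradient or message previously obtained by that client. This is the standard class for such lower bounds. It contains MoTEF, CED-EF and A-MoTEF whenever the compressor does not enlarge supports, as is the case below.

**Theorem 3 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $\alpha\in(0,1]$, $\rho\in(0,\frac12]$, $n\ge52/\sqrt\rho$, $\sigma\ge0$, $L\Delta\ge C\varepsilon^2$ and $\zeta\ge122\varepsilon$. There exist a mixing matrix with spectral gap $\rho$, a compressor with parameter $\alpha$ and shared randomness, and a problem satisfying Assumptions 1–3 with $F^0\le\Delta$ and $\zeta_0\le\zeta$, such that after*

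$$
N\le c\left(\frac{L\Delta\sigma^2}{n\varepsilon^4}+\frac{L\Delta}{\alpha\sqrt\rho\,\varepsilon^2}\log\Big(e+\frac{\alpha\rho\sigma^2}{\varepsilon^2}\Big)+\frac1{\alpha\sqrt\rho}\log\min\Big\{\frac{\zeta^2}{\varepsilon^2},n\sqrt\rho\Big\}\right) \tag{6}
$$

*rounds of any zero-respecting algorithm, the output of every client satisfies $\mathbb E\|\nabla f(x_i)\|^2>\varepsilon^2$.*

*The conclusion also holds for the mean $\bar x$ if $\log n\le cL\Delta/\varepsilon^2$. It holds for $\bar x$ without this condition if the logarithm in the second term is dropped.*

The first two terms of (4) and (6) agree throughout this range. The complete bounds agree up to an absolute constant whenever $\log(\zeta/\varepsilon)=\mathcal O\big(L\Delta/\varepsilon^2+\log(n\sqrt\rho)\big)$. Outside that regime we do not claim that the warm-up term is optimal.

## 4 Conclusion and Outlook

We determined the worst-case round complexity of decentralized stochastic non-convex optimization with contractive compression. The network and the compressor together cost a factor $1/(\alpha\sqrt\rho)$, and gradient noise adds a logarithm that is present even with exact messages.

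Our study is theoretical, and we did not optimize the constants. We do not know whether (4) can be attained without gradient accumulation, or whether Theorem 3 extends to all randomized algorithms. It would also be natural to apply Lemma 1 under the PŁ condition and with variance reduction.

## Appendix A. Missing proofs for A-MoTEF

We use the notation

$$
q=e^{-\theta R},\qquad p=1-q,\qquad\omega=e^{-\theta R_0},\qquad n_r=\min\{n,r+1\}.
$$

We set $\delta=q/(4r)$ if $r\ge1$ and $\delta=0$ if $r=0$.

### A.1 The gossip step

**Proof of Lemma 1.** Both $\theta/(\gamma\sqrt{s_k})=\sqrt\rho/(2\sqrt{s_k})$ and $\sqrt{s_k}$ lie in $[0,1]$, so $|\beta_k|\le1$. Hence $Q_k(y,w)=\|y\|^2+\beta_k\langle y,w\rangle+\|w\|^2$ satisfies

$$
Q_k(y,w)\ge\tfrac12(\|y\|^2+\|w\|^2),\qquad Q_k(y,w)\ge\tfrac34\|y\|^2 .
$$

This gives semidefiniteness and the first bound in (2). The second follows from $\Psi(Z,0,0)=\|Z-\bar z\mathbf 1^\top\|_n^2+\|Z\|_n^2$. Since $\mathcal L\mathbf 1=0$, the step preserves $U\mathbf 1=0$ and $\bar y$.

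Fix $k$, drop it from the notation, and put $\xi=(H-Y)\chi$. In this mode the update is

$$
\begin{pmatrix}y^+\\w^+\end{pmatrix}=A\begin{pmatrix}y\\w\end{pmatrix}-\gamma\sqrt s\begin{pmatrix}\sqrt s\,\xi\\ \xi\end{pmatrix},\qquad A=\begin{pmatrix}1-\gamma s&\gamma\sqrt s\\-\gamma\sqrt s&1-\theta\end{pmatrix}.
$$

For $z\in\mathbb R^2$, expanding the determinant gives $\det[Az,z]=\gamma\sqrt s\,Q(z)$. Since $[A^2z,Az]=A[Az,z]$, it follows that $Q(Az)=\det(A)\,Q(z)$. Summing over the $d$ coordinates extends this identity to vectors $y,w$. As $\theta+\gamma\le\frac1{16}$,

$$
\det A=1-\theta-\gamma s(1-\theta-\gamma)\le1-\theta-\tfrac{15}{16}\gamma s .
$$

The value of $Q$ at the perturbation is $\gamma^2s(1+\theta/\gamma)\|\xi\|^2\le\frac32\gamma^2s\|\xi\|^2$. Young's inequality with parameter $\gamma s/2$ now gives

$$
Q(y^+,w^+)\le\big(1-\theta-\tfrac7{16}\gamma s\big)Q(y,w)+4\gamma\|\xi\|^2 . \tag{7}
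$$

Next, $y^+-y=\gamma\sqrt s\,(w-\sqrt s\,y)-\gamma s\xi$ and $\|w-\sqrt s\,y\|^2\le4Q(y,w)$. Therefore

$$
\|y^+-y\|^2\le5\gamma^2\big(sQ(y,w)+\|\xi\|^2\big).
$$

We have $(Y^+-Y)\mathbf 1=0$ and $\sum_k\|\xi_k\|^2\le\|H-Y\|_{\rm F}^2$. Definition 1, Young's inequality and $\alpha=32\gamma$ thus yield

$$
\begin{aligned}
\mathbb E\|H^+-Y^+\|_{\rm F}^2&\le(1-\tfrac\alpha2)\|H-Y\|_{\rm F}^2+\tfrac2\alpha\|Y^+-Y\|_{\rm F}^2\\
&\le\big(1-16\gamma+\tfrac5{16}\gamma\big)\|H-Y\|_{\rm F}^2+\tfrac5{16}\gamma\sum_ks_kQ_k(y_k,w_k).
\end{aligned}
$$

Add (7) over all $k$. The coefficient of $Q_k$ is at most $1-\theta$, and that of $\|H-Y\|_{\rm F}^2$ is at most $1-11\gamma\le1-\theta$. ∎

All states in Algorithm 3 satisfy $U\mathbf 1=0$, so Lemma 1 applies to them.

**Lemma 2.** *Let $\mathsf Y^+=\mathrm{Gossip}(\mathsf Y,Z+\Xi,R)$, where $U\mathbf 1=0$ and $\mathbb E[\Xi\mid\mathsf Y]=0$. The matrix $Z$ may depend on $\mathsf Y$ and $\Xi$. Then*

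$$
\mathbb E\Psi(\mathsf Y^+)\le(1-\tfrac p2)\mathbb E\Psi(\mathsf Y)+\frac{6q}p\mathbb E\|Z\|_n^2+3q\,\mathbb E\|\Xi\|_n^2 .
$$

**Proof.** By Lemma 1 and Young's inequality, the left side is at most

$$
q(1+\tfrac p2)\,\mathbb E\Psi\big(\mathsf Y+(\Xi,0,0)\big)+q(1+\tfrac2p)\,\mathbb E\Psi(Z,0,0).
$$

Since $\Psi$ is quadratic, the first expectation equals $\mathbb E\Psi(\mathsf Y)+\mathbb E\Psi(\Xi,0,0)$. Now use (2), $q(1+\frac p2)\le\min\{1-\frac p2,\frac32q\}$ and $1+\frac2p\le\frac3p$. ∎

### A.2 Cluster averaging

The graph is connected because $\rho>0$. By maximality, every client is within distance $2r$ of its root. The next vertex on a shortest path from a client to its root has the same root, since a root preferred by that vertex would also be preferred by the client. So the trees exist and have depth at most $2r$. Each cluster contains the ball of radius $r$ around its root, and hence at least $n_r$ clients.

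Let $P$ be the orthogonal projector that averages within clusters. Then $P\mathbf 1=\mathbf 1$ and $\operatorname{tr}P\le n/n_r$. Put $D^t=B^t-M^tP$.

**Lemma 3.** *There are numbers $\Gamma^t\ge\mathbb E\|D^t\|_n^2$ such that*

$$
\Gamma^0\le\delta\omega\,\mathbb E\|M^0\|_n^2,\qquad\Gamma^{t+1}\le\delta\big(\Gamma^t+\mathbb E\|M^{t+1}-M^t\|_n^2\big).
$$

**Proof.** For $r=0$ we have $P=I$ and take $\Gamma^t=0$. Let $r\ge1$, and write $|x|=(\mathbb E\|x\|^2)^{1/2}$ for a random vector $x$. Since $(1-\alpha)^{\lceil3/\alpha\rceil}\le\frac1{16}$, we have $|\mathcal C^\star(x)-x|\le\frac14|x|$ and $|\mathcal C^\star(x)|\le\frac54|x|$.

Fix a cluster $\mathcal K$, and regard the residuals $\hat a_i,\hat b_i$ as functions of the current $m,a,b$. One pass changes them to

$$
\hat a_i^+=\hat a_i-\mathcal C^\star(\hat a_i)+\sum_{j\text{ child of }i}\mathcal C^\star(\hat a_j),\qquad\hat b_i^+=\hat b_i-\mathcal C^\star(\hat b_i)+\mathcal C^\star(\hat b_{\mathrm{parent}(i)}).
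$$

At the root, the last term is $\mathcal C^\star(\hat a_i)/|\mathcal K|$ instead. For $0\le k\le2r$ define

$$
z_{2r-k}=\frac1{|\mathcal K|}\sum_{\mathrm{depth}(i)=k}|\hat a_i|,\qquad z_{2r+1+k}=\max_{\mathrm{depth}(i)=k}|\hat b_i|,
$$

where empty levels contribute $0$, and let $z_{-1}=0$. Then $z_j^+\le\frac14z_j+\frac54z_{j-1}$ for $0\le j\le4r+1$. Thus each pass at least halves $\sum_j5^{-j}z_j$. After $h$ passes, $Z_{\mathcal K}=\sum_jz_j$ is at most $5^{4r+1}2^{-h}$ times its initial value.

For $i\in\mathcal K$, telescoping gives

$$
\frac1{|\mathcal K|}\sum_{j\in\mathcal K}m_j-b_i=\frac1{|\mathcal K|}\sum_{j\in\mathcal K}\hat a_j+\sum_{j\text{ on the path from the root to }i}\hat b_j .
$$

So the left side has $|\cdot|$-norm at most $Z_{\mathcal K}$. Define $\Gamma^t=\sum_{\mathcal K}\frac{|\mathcal K|}nZ_{\mathcal K}^2$, evaluated when $B^t$ is returned. Then $\Gamma^t\ge\mathbb E\|D^t\|_n^2$.

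Replacing $M^t$ by $M^{t+1}$ increases $Z_{\mathcal K}$ by at most $\big(\frac1{|\mathcal K|}\sum_{i\in\mathcal K}|m_i^{t+1}-m_i^t|^2\big)^{1/2}$. The recursion therefore holds with the factor $2\cdot5^{8r+2}4^{-h}$, where $h=14r+\lceil\theta R\rceil$. As $2\cdot5^{8r+2}\le4^{13r}$, this factor is at most $4^{-r}q\le\delta$. The first call is the same argument started from $m=a=b=0$, with $R+R_0$ in place of $R$. ∎

### A.3 General non-convex setting

Put $\kappa=\lambda/p$ and

$$
\bar\sigma^2=\frac{\sigma^2}R\Big(\frac1n+\frac{q\kappa^3}{n_r}+\delta\Big),\qquad\nu=\lambda\bar\sigma^2+\omega\zeta_0^2 .
$$

**Lemma 4.** *Let Assumptions 1–3 hold. Suppose that $0<\lambda\le p$, $\lambda T\ge1$, $\eta=c_\eta\lambda/L$ with $c_\eta=10^{-3}$, and either $r=0$ or $p\ge\frac12$. Then the output of Algorithm 3 satisfies*

$$
\max\Big\{\mathbb E\|\nabla f(\bar x)\|^2,\ \frac1n\sum_i\mathbb E\|\nabla f(x_i)\|^2\Big\}\le\frac{4000LF^0}{\lambda T}+680\nu .
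$$

**Proof.** All second moments below are finite, by induction on $t$. Since gossip preserves means and $P\mathbf 1=\mathbf 1$,

$$
\bar x^{t+1}=\bar x^t-\eta\bar v^t,\qquad\bar v^t=\bar m^t+\tfrac1nD^t\mathbf 1 . \tag{8}
$$

Define the seminorm

$$
\|Z\|_*^2=\|\bar z\|^2+q\kappa^3\|ZP\|_n^2+\delta\|Z\|_n^2\le3\|Z\|_n^2 .
$$

Let $\Xi^{t+1}=\widetilde\nabla_RF(X^{t+1})-\nabla F(X^{t+1})$. Its columns are conditionally centered and uncorrelated. So for every orthogonal projector $\Pi$ we have $\mathbb E\|\Xi^{t+1}\Pi\|_n^2\le\frac{\operatorname{tr}\Pi}n\frac{\sigma^2}R$. In particular, $\mathbb E\|\Xi^{t+1}\|_*^2\le\bar\sigma^2$.

Write $\nabla^t=\nabla F(\bar x^t\mathbf 1^\top)$, $E^t=M^t-\nabla^t$ and $\hat E^t=\nabla F(X^{t+1})-M^t$. We track

$$
G^t=\mathbb E\|E^t\|_*^2,\quad\hat G^t=\mathbb E\|\hat E^t\|_*^2,\quad\Omega_0^t=\mathbb E\|\bar v^t\|^2,\quad\Omega_x^t=\mathbb E\Psi(\mathsf X^t),\quad\Omega_v^t=\mathbb E\Psi(\mathsf V^t).
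$$

By smoothness, (2) and (8),

$$
\mathbb E\|\nabla^{t+1}-\nabla^t\|_n^2\le c_\eta^2\lambda^2\Omega_0^t,\qquad\mathbb E\|\nabla F(X^{t+1})-\nabla^{t+1}\|_n^2\le\tfrac43L^2\Omega_x^{t+1}. \tag{9}
$$

*Step 1: momentum.* We have

$$
E^{t+1}=(1-\lambda)E^t+\lambda\Big[\tfrac{1-\lambda}\lambda(\nabla^t-\nabla^{t+1})+\nabla F(X^{t+1})-\nabla^{t+1}\Big]+\lambda\Xi^{t+1}.
$$

The last term is conditionally centered given the others. Convexity and (9) give

$$
G^{t+1}\le(1-\lambda)G^t+\lambda\big(6c_\eta^2\Omega_0^t+8L^2\Omega_x^{t+1}+\lambda\bar\sigma^2\big). \tag{10}
$$

From $\hat E^t=(\nabla F(X^{t+1})-\nabla^{t+1})+(\nabla^{t+1}-\nabla^t)-E^t$ we also get

$$
\hat G^t\le3G^t+9c_\eta^2\Omega_0^t+12L^2\Omega_x^{t+1}. \tag{11}
$$

*Step 2: cluster error.* Since $M^{t+1}-M^t=\lambda(\hat E^t+\Xi^{t+1})$ and $\delta\le\frac12$, Lemma 3 gives

$$
\Gamma^{t+1}\le\tfrac12\Gamma^t+\lambda^2(\hat G^t+\bar\sigma^2). \tag{12}
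$$

*Step 3: the two gossip processes.* By (2), $\mathbb E\|V^t\|_n^2\le\Omega_0^t+\frac43\Omega_v^t$. Lemma 2 with $Z=-\eta V^t$ and $\Xi=0$ gives

$$
L^2\Omega_x^{t+1}\le(1-\tfrac p2)L^2\Omega_x^t+p\,c_\eta^2\kappa^2\big(6\Omega_0^t+8\Omega_v^t\big). \tag{13}
$$

For the tracker, apply Lemma 2 with $Z=\lambda\hat E^tP+D^{t+1}-D^t$ and $\Xi=\lambda\Xi^{t+1}P$:

$$
\Omega_v^{t+1}\le(1-\tfrac p2)\Omega_v^t+\frac{18q}p\Big(\lambda^2\mathbb E\|\hat E^tP\|_n^2+\Gamma^t+\Gamma^{t+1}\Big)+3q\lambda^2\mathbb E\|\Xi^{t+1}P\|_n^2 .
$$

Multiply by $\kappa^2\le1$, and use $\lambda=\kappa p$ and $q\kappa^3\|ZP\|_n^2\le\|Z\|_*^2$. The $\Gamma$ terms vanish unless $p\ge\frac12$, in which case $18q/p\le36p$. Hence

$$
\kappa^2\Omega_v^{t+1}\le(1-\tfrac p2)\kappa^2\Omega_v^t+p\big(18\hat G^t+36\Gamma^t+36\Gamma^{t+1}+3\lambda\bar\sigma^2\big). \tag{14}
$$

*Step 4: initial values.* We have $\Omega_x^0=0$. The initial batch has size at least $R/\lambda$, so $G^0\le\lambda\bar\sigma^2\le\nu$ and $\Gamma^0\le\delta\omega(\zeta_0^2+\lambda\sigma^2/R)\le\nu$. By Lemma 1,

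$$
\Omega_v^0\le2q\omega\,\mathbb E\|B^0\|_n^2\le4q\omega\Big(\zeta_0^2+\frac{\lambda\sigma^2}{n_rR}+\Gamma^0\Big),
$$

and therefore $\kappa^3\Omega_v^0\le8\nu$.

*Step 5: summation.* Write $\langle a\rangle=\frac1T\sum_ta^t$. The sum runs over $0\le t\le T$ for $G,\Gamma,\Omega_x,\Omega_v$, and over $0\le t<T$ for $\hat G,\Omega_0$. If nonnegative numbers satisfy $a^{t+1}\le(1-\mu)a^t+b^t$ with $\mu\in(0,1]$, then $\sum_{t\le T}a^t\le(a^0+\sum_{t<T}b^t)/\mu$. Let

$$
\Lambda=c_\eta^2\langle\Omega_0\rangle+L^2\langle\Omega_x\rangle+\nu .
$$

Using $\lambda T\ge1$, we obtain from (10), (11), (12) and (14) in turn

$$
\langle G\rangle\le8\Lambda,\qquad\langle\hat G\rangle\le36\Lambda,\qquad\langle\Gamma\rangle\le76\Lambda,
$$

$$
\kappa^2\langle\Omega_v\rangle\le\frac{2\kappa^3\Omega_v^0}{\lambda T}+2(18\cdot36+72\cdot76+3)\Lambda\le13000\Lambda .
$$

Then (13) gives

$$
L^2\langle\Omega_x\rangle\le12c_\eta^2\langle\Omega_0\rangle+16\cdot13000\,c_\eta^2\Lambda\le12c_\eta^2\langle\Omega_0\rangle+\tfrac12\Lambda .
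$$

Substituting in the definition of $\Lambda$, we find

$$
\Lambda\le26c_\eta^2\langle\Omega_0\rangle+2\nu . \tag{15}
$$

*Step 6: descent.* Since $\eta L\le\frac12$, smoothness gives

$$
f(\bar x^{t+1})\le f(\bar x^t)-\tfrac\eta2\|\nabla f(\bar x^t)\|^2-\tfrac\eta4\|\bar v^t\|^2+\tfrac\eta2\|\bar v^t-\nabla f(\bar x^t)\|^2 .
$$

By (8), $\mathbb E\|\bar v^t-\nabla f(\bar x^t)\|^2\le2G^t+2\Gamma^t$. Sum over $t<T$, multiply by $2/(\eta T)$, and add the inequality $2L^2\langle\Omega_x\rangle\le2\Lambda$. With (15), this yields

$$
\frac1T\sum_{t<T}\Big(\mathbb E\|\nabla f(\bar x^t)\|^2+2L^2\Omega_x^t\Big)\le\frac{2F^0}{\eta T}+170\Lambda-\frac12\langle\Omega_0\rangle\le\frac{2000LF^0}{\lambda T}+340\nu .
$$

Finally, $\frac1n\sum_i\mathbb E\|\nabla f(x_i^t)\|^2\le2\mathbb E\|\nabla f(\bar x^t)\|^2+\frac83L^2\Omega_x^t$, which proves the lemma. ∎

The choice (3) ensures $\lambda T\ge1$, $LF^0/(\lambda T)\le\varepsilon_0^2$ and $\omega\zeta_0^2\le\varepsilon_0^2$. If also $\lambda\bar\sigma^2\le2\varepsilon_0^2$, the bound of Lemma 4 is at most $6040\varepsilon_0^2\le\varepsilon^2$. It remains to check this condition and count rounds.

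**Proof of Theorem 1.** Here $q\le1/(e+\alpha\rho S)$, so $p\ge\frac12=\lambda$. We have $1/n_r\le1/n+1/r$, $R\ge S/n$ and $rR\ge64/(\alpha\rho)$. Thus

$$
\bar\sigma^2\le\frac{2\sigma^2}{nR}+\frac{2q\sigma^2}{rR}\le\Big(2+\frac{q\alpha\rho S}{32}\Big)\varepsilon_0^2\le3\varepsilon_0^2,
$$

and $\lambda\bar\sigma^2\le2\varepsilon_0^2$. For $R'\ge1/\theta$, a call $\mathrm{Pool}(\cdot,R')$ takes $(14r+\lceil\theta R'\rceil)\lceil3/\alpha\rceil=\mathcal O(R')$ rounds. So an iteration takes $\mathcal O(R)$ rounds and the initialization takes $\mathcal O(R+R_0)$. The total $\mathcal O(RT+R_0)$ is (4). ∎

**Proof of Theorem 2.** Here $n_r=1$ and $\delta=0$, so

$$
\lambda\bar\sigma^2\le\sigma^2\Big(\frac\lambda n+\frac{\lambda^4}{p^3}\Big)\le2\varepsilon_0^2 .
$$

The number of rounds is at most $T+\lceil1/\lambda\rceil+R_0+1=\mathcal O(T+R_0)$. Since $p\ge\theta/2$, we have $1/\lambda=\mathcal O(S/n+\theta^{-3/4}S^{1/4}+\theta^{-1})$, which gives (5). ∎

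## Appendix B. Missing proof for the lower bound

We fix one network and one compressor and construct four problems. Instances 1 and 2 adapt the arguments of Arjevani et al. (2023), Lu and De Sa (2021) and Huang et al. (2022). Instances 3 and 4 produce the two logarithms.

### B.1 The network

We use the existence of cubic expanders. There is $c_0>0$ such that, for every $k\ge2$, some 3-regular graph on $2k$ vertices has second smallest Laplacian eigenvalue at least $c_0$. For large $k$ this follows from Bollobás (1988) and Cheeger's inequality. For the finitely many remaining $k$, take any connected cubic graph.

Let $\ell=\lceil\rho^{-1/2}\rceil$, so that $2\le\ell\le2/\sqrt\rho$, and let $k=\lfloor n/(13\ell)\rfloor\ge2$. Then $13k\ell\le n\le19.5k\ell$. Call the $2k$ vertices of the expander *hubs*. Replace each of its $3k$ edges by a path, called a *link*, with between $4\ell$ and $7\ell$ interior vertices. The lengths can be chosen so that the resulting graph $\mathcal G_0$ has exactly $n$ vertices. All distances below are taken in $\mathcal G_0$.

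**Lemma 5.**

1. *There are sets $\mathcal A,\mathcal B$, each of size at least $n/7$, at distance greater than $\ell$.*
2. *At most $40\ell e^{s/\ell}$ vertices lie within distance $s$ of a given link, and hence of a given vertex.*
3. *There is a mixing matrix with spectral gap $\rho$ whose edges join vertices at distance at most $k_0$, where $k_0\ge1$ is an absolute constant.*

**Proof.** (1) Number the interior vertices along each link. Put positions $1,\dots,\ell$ in $\mathcal A$ and positions $2\ell+1,\dots,3\ell$ in $\mathcal B$. Each set has $3k\ell\ge n/7$ elements.

(2) A shortest route of length at most $s$ passes at most $1+s/(4\ell)$ hubs, and each link meets four others. So at most $5^{1+s/(4\ell)}\le5e^{s/\ell}$ links are reached. Each has at most $8\ell$ vertices, including its ends.

(3) For $x\in\mathbb R^n$, let $\mathcal D_e$ be the sum of $(x_u-x_v)^2$ over the edges of link $e$. Let $\mathcal D=\sum_e\mathcal D_e$, and let $\mu$ be the mean of $x$ over the hubs. By Cauchy–Schwarz, any two vertices of link $e$ satisfy $(x_u-x_v)^2\le8\ell\mathcal D_e$. Expansion then gives $\sum_{h\text{ hub}}(x_h-\mu)^2\le8\ell\mathcal D/c_0$. Comparing each interior vertex with one end of its link,

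$$
\sum_v(x_v-\mu)^2\le112\ell^2\mathcal D+(1+42\ell)\sum_{h\text{ hub}}(x_h-\mu)^2=\mathcal O(\ell^2)\,\mathcal D .
$$

Thus $W_0=I-\frac16\mathrm{Lap}(\mathcal G_0)$ is a positive semidefinite mixing matrix with gap at least $c_1\rho$, for an absolute $c_1>0$. With $k_0=\lceil2/c_1\rceil$, the second eigenvalue of $W_0^{k_0}$ is at most $e^{-2\rho}\le1-\rho$. A suitable convex combination of $W_0^{k_0}$ and $I$ has gap exactly $\rho$. ∎

### B.2 The compressor and the hard function

In each round, one shared coin declares the round *open* with probability $\alpha$, independently of everything else. The compressor is the identity in open rounds and returns $0$ otherwise. It satisfies Definition 1. Let $O[t,t')$ be the number of open rounds in $[t,t')$, and let $O=O[1,N+1)$, so that $\mathbb EO=\alpha N$.

Let $\operatorname{prog}(x)$ be the largest index of a non-zero coordinate of $x$, with $\operatorname{prog}(0)=0$. We use the function $h=\sum_{j=1}^Kh_j$ on $\mathbb R^K$ of Carmon et al. (2020), where

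$$
h_1(x)=-\psi(1)\varphi(x_1),\qquad h_j(x)=\psi(-x_{j-1})\varphi(-x_j)-\psi(x_{j-1})\varphi(x_j)\quad(j\ge2).
$$

Here $\psi(u)=\exp(1-(2u-1)^{-2})$ for $u>\frac12$, $\psi(u)=0$ otherwise, and $\varphi(u)=\sqrt e\int_{-\infty}^ue^{-v^2/2}dv$. By Lemma 2 of Arjevani et al. (2023):

- $h(0)-\inf h\le12K$ and $\|\nabla h(x)\|_\infty\le23$;
- $\|\nabla h(x)\|>1$ whenever $\operatorname{prog}(x)<K$.

The formula shows that $\nabla h_j(x)=0$ for $j>\operatorname{prog}(x)+1$. Let $h^{\rm odd}$ and $h^{\rm even}$ be the sums over odd and even $j$. Terms of equal parity involve disjoint variables, and $\psi,\varphi$ and their first two derivatives are bounded. So $h$, $h^{\rm odd}$ and $h^{\rm even}$ are $L_0$-smooth for an absolute constant $L_0$. Set

$$
a=\frac{14L_0\varepsilon}L,\qquad K=\Big\lfloor\frac{L\Delta}{336L_0\varepsilon^2}\Big\rfloor,\qquad f(x)=2\varepsilon a\,h(x/a),
$$

and define $f^{\rm odd},f^{\rm even}$ by the same scaling. These three functions are $L/7$-smooth, $f(0)-f^\star\le\Delta$, and $\|\nabla f(0)\|\le46\varepsilon$. We choose $C$ so that $K\ge2$.

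The *level* of a client is the largest value of $\operatorname{prog}$ among the gradients and messages it has obtained. If a client ends below level $K$ with probability at least $\frac12$, its output has $\mathbb E\|\nabla f(x_i)\|^2\ge2\varepsilon^2$. If with probability at least $\frac12$ all clients end below level $K$, the same holds for $\bar x$.

In every instance below, a query raises the level by at most one. We say that a client *discovers* $j$ when its own query raises its level from $j-1$ to $j$.

**Lemma 6.** *Suppose client $i$ has level at least $j\ge1$ at the start of round $t$. Then some client $i'$ discovered $j$ in a round $t'<t$, with $\operatorname{dist}(i,i')\le k_0O[t',t)$.*

**Proof.** Consider the first moment at which the level of $i$ is at least $j$. Either $i$ discovered $j$, or it received a message in an open round from a neighbor whose level was at least $j$ before that exchange. In the second case, repeat the argument with that neighbor. Each hop uses a different open round and covers distance at most $k_0$. ∎

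### B.3 Proof of Theorem 3

**Instance 1: communication.** Use exact gradients. Let $f_i=\frac n{|\mathcal A|}f^{\rm odd}$ on $\mathcal A$, $f_i=\frac n{|\mathcal B|}f^{\rm even}$ on $\mathcal B$, and $f_i=0$ elsewhere. These functions are $L$-smooth, their mean is $f$, and $\zeta_0^2\le7(46\varepsilon)^2\le\zeta^2$.

Odd indices can be discovered only in $\mathcal A$, and even ones only in $\mathcal B$. Applying Lemma 6 for $j=K,K-1,\dots,1$ shows that no client reaches level $K$ unless $O\ge(K-1)\ell/k_0$. By Markov's inequality, this has probability at most $\frac12$ if

$$
N\le\frac{(K-1)\ell}{2k_0\alpha}. \tag{16}
$$

**Instance 2: sampling.** Assume $\sigma>46\varepsilon$ and put $\pi=(46\varepsilon/\sigma)^2$. Let every $f_i$ equal $f$. At a point $x$, the oracle returns $\nabla f(x)$ with coordinate $\operatorname{prog}(x)+1$, if it exists, multiplied by $z/\pi$. Here $z$ is a Bernoulli$(\pi)$ variable drawn independently for each client and round. The oracle is unbiased, and its variance is at most $(46\varepsilon)^2/\pi=\sigma^2$.

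Every discovery requires $z=1$, so reaching level $K$ requires at least $K$ such events. Their expected number is $n\pi N$. The probability that any client reaches level $K$ is thus at most $\frac12$ if

$$
N\le\frac{K\sigma^2}{2\cdot46^2\,n\varepsilon^2}. \tag{17}
$$

**Instance 3: spreading of discoveries.** We use the problem of Instance 2 and now take the geometry into account. Put $Q=\alpha\rho\sigma^2/\varepsilon^2$ and $C_1=160\cdot46^2$, and assume $Q\ge(eC_1)^2$.

Fix a client $i$, and set $i_{K+1}=i$ and $t_{K+1}=N+1$. Suppose $i$ ends at level $K$. By Lemma 6, there are rounds $t_1<\dots<t_K\le N$ and clients $i_1,\dots,i_K$ such that, for every $j$, client $i_j$ draws $z=1$ in round $t_j$ and

$$
\operatorname{dist}(i_j,i_{j+1})\le k_0O[t_j,t_{j+1}).
$$

Condition on the set of open rounds. There are $\binom NK$ choices of rounds. Choosing $i_K,\dots,i_1$ in this order and using Lemma 5(2), each choice admits at most $(40\ell)^Ke^{k_0O/\ell}$ sequences of clients. For each sequence, all $K$ draws equal $1$ with probability $\pi^K$.

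Let $\beta=e^{k_0}\alpha/\ell$. By convexity, $e^{k_0/\ell}-1\le e^{k_0}/\ell$, so

$$
\mathbb Ee^{k_0O/\ell}=\big(1+\alpha(e^{k_0/\ell}-1)\big)^N\le e^{\beta N}.
$$

Put $y=\beta N/K$. Using $\binom NK\le(eN/K)^K$, $y\le e^y$ and $\ell^2\le4/\rho$, the union bound gives

$$
\Pr(i\text{ ends at level }K)\le\Big(\frac{40e\ell\pi}\beta\,ye^y\Big)^K\le\Big(\frac{C_1e^{2y}}Q\Big)^K .
$$

The right side is at most $e^{-K}\le\frac12$ when $y\le\frac14\log Q$, that is, when

$$
N\le\frac{K\ell}{4e^{k_0}\alpha}\log Q . \tag{18}
$$

If also $\log n\le K-1$, a union bound over $i$ shows that with probability at least $\frac12$ no client reaches level $K$. This is the only place where an upper bound on $n$ is used.

**Instance 4: initialization.** Put $Q'=\min\{\zeta^2/(46\varepsilon)^2,\ n/\ell\}$ and assume $Q'\ge160^2$. Choose $j=\lceil n/(\ell Q')\rceil$ links, which is possible because $j\le2n/(\ell Q')\le3k$. Let $\mathcal A'$ be the set of their interior vertices, so that $|\mathcal A'|\ge n/Q'$.

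Let $s=\ell\log(Q'/160)\ge\frac\ell2\log Q'$. By Lemma 5(2), at most $40\ell je^{s/\ell}\le n/2$ vertices lie within distance $s$ of $\mathcal A'$. Let $\mathcal B'$ be the set of all other vertices. Use exact gradients and

$$
f_i(x)=\frac n{|\mathcal A'|}\langle\nabla f(0),x\rangle\ \text{ on }\mathcal A',\qquad f_i(x)=\frac n{|\mathcal B'|}\big(f(x)-\langle\nabla f(0),x\rangle\big)\ \text{ on }\mathcal B',
$$

with $f_i=0$ elsewhere. These functions are $L$-smooth, their mean is $f$, and $\zeta_0^2\le Q'(46\varepsilon)^2\le\zeta^2$.

Index $1$ can be discovered only in $\mathcal A'$, and index $2$ only in $\mathcal B'$. By Lemma 6, no client reaches level $2$ unless $O\ge s/k_0$. This has probability at most $\frac12$ if

$$
N\le\frac{\ell}{4k_0\alpha}\log Q' . \tag{19}
$$

**Combining the instances.** We have $K-1=\Theta(L\Delta/\varepsilon^2)$ and $\ell=\Theta(\rho^{-1/2})$. If the assumption of Instance 2, 3 or 4 holds, then (17), (18) or (19) is at least a constant multiple of the first, second or third term of (6), respectively. If the assumption fails, that term is at most a constant multiple of (16).

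Hence the largest applicable threshold among (16)–(19) is at least a constant multiple of the sum in (6), and we choose the corresponding instance. For small enough $c$, the condition $\log n\le cL\Delta/\varepsilon^2$ implies $\log n\le K-1$, which gives the claim for $\bar x$. Omitting Instance 3 gives the last statement of the theorem. ∎
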